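# A short proof of the risk and length frontier for a causal mean under Gaussian dose error

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a latent dose in $[0,1]$ is observed with independent Gaussian error of known scale $\sigma\in[0,1/4]$. There are two unconfounded strata, outcomes are bounded, and conditional means are Hölder with exponent $\beta\in(0,1]$. At distance $|t|$ from the target dose $1/2$, the dose densities lie between $c_{\rm lo}|t|^\kappa$ and $c_{\rm hi}|t|^\kappa$, where $c_{\rm lo}\le(\kappa+1)2^\kappa\le c_{\rm hi}$. A recent manuscript shows that the minimax absolute error for the causal mean and the optimal expected length of honest intervals then have a common three-regime order, uniformly in $\sigma$. This paper gives a short elementary proof of that theorem. For large $n$, both quantities have order $u^{-\beta}$, where

$$u^{2\beta+\kappa+1}(1+\sigma^2u)^u=n.$$

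One polynomial weight gives the upper bound in all regimes, and one averaged finite difference gives the lower bound. The proof covers every $\kappa\ge0$ and every noncoverage level $\alpha\in(0,1)$; the original statement has $\kappa\le2$ and $\alpha<1/2$.

## 1 Introduction

This paper reproves Theorem 1 of the manuscript cited as [S]. That theorem determines how accurately the mean potential outcome at dose $1/2$ can be learned when doses are recorded with Gaussian error and may be rare near $1/2$.

The model has two strata, a latent dose in $[0,1]$, bounded outcomes, conditional exchangeability, and a known error scale $\sigma\le1/4$. Conditional means are $\beta$-Hölder with $\beta\le1$. The dose densities have envelopes $c_{\rm lo}|t|^\kappa$ and $c_{\rm hi}|t|^\kappa$, calibrated by $c_{\rm lo}\le(\kappa+1)2^\kappa\le c_{\rm hi}$. Put $d=2\beta+\kappa+1$ and $L_n=\log(en)$. The theorem says that, for large $n$, minimax error and optimal honest length both have order $b_{n,\sigma}^\beta$, where

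$$
b_{n,\sigma}=\begin{cases}
n^{-1/d}, & 0\le\sigma\le n^{-1/d},\\[2pt]
\sigma/\sqrt{\log(e+n\sigma^d)}, & n^{-1/d}<\sigma\le L_n^{-1/2},\\[2pt]
\log(e+\sigma^2L_n)/L_n, & \text{otherwise.}
\end{cases}
\tag{1}
$$

The proof below rests on one function,

$$G_\sigma(u)=(1+\sigma^2u)^u.$$

Up to constant factors in $u$, it measures how much measurement error inflates the sample size needed to resolve features of width $1/u$. Both statistical bounds are proved in terms of $G_\sigma$. The three branches of (1) are recovered afterwards by solving $u^dG_\sigma(u)=n$.

The upper bound uses a power of the Fejér kernel, regarded as a polynomial in the dose. Its Gaussian inverse is an average of the same polynomial over complex arguments. One pointwise estimate in the complex plane therefore controls both bias and variance.

The lower bound applies a high-order central difference to a bump and averages over the step size. The result is Lipschitz after division by the design density. To bound its Gaussian convolution, we split the Gaussian into equal factors and pair each factor with one first difference.

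The only earlier proof I know is the one in [S]. It uses a dictionary of Fourier and polynomial weights, localized Jacobi kernels, and separate tuning in each regime. None of these is needed here, and no result of [S] is invoked. Apart from basic calculus and probability, the only outside facts used are the textbook divergence inequalities in (2).

Section 2 assigns credit, Section 3 gives the model, and Sections 4–6 state the results. Sections 7 and 8 compare the two proofs and describe the scope. The appendices contain all proofs.

## 2 Related work

The closest work is [S], to which the model, the rate (1) and the theorem are due. I keep four of its ideas:

- estimating each stratum mean by a ratio of inverse-weighted moments;
- its polynomial weight [S, Definition 9], up to a dilation and the choice of exponent;
- converting a risk bound into an interval by Markov's inequality;
- using Bernoulli threshold alternatives that share the design $(\kappa+1)2^\kappa|t|^\kappa$.

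In [S] the polynomial weight serves only the third regime. The variance bound proved here shows that it serves all three.

Each branch of (1) has precedents. Gaïffas [2005] obtains the first exponent for regression with a degenerate design. Fan and Truong [1993] obtain logarithmic rates for regression with Gaussian covariate error, and Durot and Mukherjee [2024] study deconvolution with vanishing noise. The scale $\log\log n/\log n$ under compact support appears in Meister [2007] and in Wu and Yang [2020, Theorem 5]. Huang and Zhang [2023] estimate dose-response curves from contaminated treatments.

Several devices in the proof are classical.

- Adding imaginary Gaussian noise to obtain an unbiased estimator is the method of Stefanski [1989].
- Powers of the Fejér kernel are Jackson's kernels, and inequality (4) is a form of Bernstein's ellipse estimate.
- Clusters of equally spaced signed atoms are the standard hard instances in superresolution [Donoho, 1992; Demanet and Nguyen, 2015]. They are also a case of the moment matching used for Gaussian mixtures [Wu and Yang, 2020, Section 5].
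- Splitting a heat kernel into equal factors is a familiar semigroup argument.
- Expected length is bounded below through the identity of Ghosh [1961] and Pratt [1961]. Low [1997] gives related bounds for nonparametric intervals.

What is new relative to [S] is the reduction to $G_\sigma$, the variance bound in Lemma 2, and the averaged-difference construction in Lemma 3.

## 3 Setup and assumptions

Fix $K=(p_{\min},c_{\rm lo},c_{\rm hi})$ with $0<p_{\min}\le1/2$ and $0<c_{\rm lo}\le c_{\rm hi}$. Fix also $\beta\in(0,1]$, $\kappa\ge0$ and $\alpha\in(0,1)$. The error scale $\sigma\in[0,1/4]$ is known.

Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $K,\beta,\kappa,\alpha$. Write $\Phi_\sigma$ for the law $N(0,\sigma^2)$, with $\Phi_0=\delta_0$. The symbol $\|\cdot\|_1$ denotes the $L^1$ norm of a function or the total variation norm of a signed measure. By convention $|t|^0=1$.

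**Definition 1 (Schedule space).** A schedule space is a measurable space $\mathcal S$ of Borel functions $[0,1]\to\mathbb R$ for which evaluation $(f,a)\mapsto f(a)$ is jointly measurable. It contains the schedule $a\mapsto\mathbf 1\{u\le f(a)\}$ for every continuous $f:[0,1]\to[0,1]$ and $u\in[0,1]$, and this schedule depends measurably on $(f,u)$.

Fix any such space. A structural law $P$ governs a stratum $X\in\{0,1\}$, a dose $A$, an error $Z$, a potential-outcome schedule $Y(\cdot)\in\mathcal S$, an outcome $Y$, and an unrestricted auxiliary variable $U$. Put

$$T=A-\tfrac12,\qquad p_x=P(X=x),\qquad \mu_x(a)=E[Y(a)\mid X=x].$$

**Assumption 1 (Design).** We have $p_x\in[p_{\min},1-p_{\min}]$ and $A\in[0,1]$ almost surely. Given $X=x$, the variable $T$ has a density $g_x$ with $c_{\rm lo}|t|^\kappa\le g_x(t)\le c_{\rm hi}|t|^\kappa$ for almost every $|t|\le1/2$.

**Assumption 2 (Response).** For each $a$, $Y(a)\in[0,1]$ almost surely, so that $\mu_x(a)\in[0,1]$. Moreover $|\mu_x(a)-\mu_x(a')|\le|a-a'|^\beta$ for all $a,a'\in[0,1]$.

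**Assumption 3 (Measurement).** The error $Z$ is standard normal and independent of $(X,A,Y(\cdot))$.

**Assumption 4 (Exchangeability and consistency).** We have $Y(\cdot)\perp A\mid X$, and $Y=Y(A)$ almost surely.

The laws satisfying Assumptions 1–4 form the class $\mathcal P$ of [S, Definition 3]. The data are $n$ independent copies of $(X,V,Y)$, where $V=T+\sigma Z$ is the centered contaminated dose. One record has law $Q_P$, and the sample has law $Q_P^n$. The target is

$$\theta(P)=E[Y(\tfrac12)]=\sum_xp_x\,\mu_x(\tfrac12).$$

For probability measures $Q'\ll Q$, Pinsker's inequality, additivity of Kullback–Leibler divergence, and $\mathrm{KL}\le\chi^2$ give [Tsybakov, 2009, Section 2.4]

$$\sup_E|Q'^n(E)-Q^n(E)|\le\sqrt{\tfrac n2\,\chi^2(Q',Q)},\qquad \chi^2(Q',Q)=\int\Big(\frac{dQ'}{dQ}-1\Big)^2dQ.\tag{2}$$

## 4 Minimax error and honest length

**Definition 2 (Criteria).** The minimax risk is

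$$R_n(\sigma)=\inf_{\hat\theta}\sup_{P\in\mathcal P}E_{Q_P^n}|\hat\theta-\theta(P)|,$$

where estimators may be randomized. An interval $\mathcal I$, measurable in the data, is *honest* if $Q_P^n\{\theta(P)\in\mathcal I\}\ge1-\alpha$ for every $P\in\mathcal P$. The optimal honest length is

$$H_n(\sigma)=\inf_{\mathcal I\text{ honest}}\ \sup_{P\in\mathcal P}E_{Q_P^n}[\operatorname{length}(\mathcal I)].$$

**Definition 3 (Scales).** Let $\rho_{n,\sigma}=b_{n,\sigma}^\beta$. The thresholds and branches in (1) are denoted by

$$a_n=D_n=n^{-1/d},\quad b_n=L_n^{-1/2},\quad F_n(\sigma)=\frac{\sigma}{\sqrt{\log(e+n\sigma^d)}},\quad P_n(\sigma)=\frac{\log(e+\sigma^2L_n)}{L_n}.$$

For $\kappa\le2$ and $\alpha<1/2$, the following is Theorem 1 of [S].

**Theorem 1 (Uniform frontier).** *Let $K,\beta,\kappa,\alpha$ be as in Section 3, and assume $c_{\rm lo}\le(\kappa+1)2^\kappa\le c_{\rm hi}$. The following statements hold with constants that do not depend on the schedule space.*

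- *(Uniform order.) There are $0<c<C$ and $n_0$ such that, for all $n\ge n_0$ and $\sigma\in[0,1/4]$,*
$$c\rho_{n,\sigma}\le R_n(\sigma)\le C\rho_{n,\sigma},\qquad c\rho_{n,\sigma}\le H_n(\sigma)\le C\rho_{n,\sigma}.$$
*For the same $C$ and $n$, the ratios $F_n(a_n)/D_n$ and $F_n(b_n)/P_n(b_n)$ lie in $[1/C,C]$.*

- *(Transition windows.) For each $M\ge1$ there are $C_M\ge1$ and $n_M$ such that, for $n\ge n_M$, the windows $[a_n/M,Ma_n]$ and $[b_n/M,Mb_n]$ lie in $(0,1/4]$. The ratio $F_n(\sigma)/D_n$ on the first window and the ratio $F_n(\sigma)/P_n(\sigma)$ on the second lie in $[1/C_M,C_M]$.*

- *(Fixed noise.) For fixed $\sigma\in(0,1/4]$ and all large $n$, both $R_n(\sigma)$ and $H_n(\sigma)$ lie between positive constant multiples of $(\log\log n/\log n)^\beta$. Here the constants and the sample-size threshold may depend on $\sigma$.*

The function $u\mapsto u^dG_\sigma(u)$ increases continuously from $0$ to $\infty$. Hence there is a unique $u_{n,\sigma}>0$ with

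$$u_{n,\sigma}^d\,G_\sigma(u_{n,\sigma})=n.$$

The next result is a calculus statement that connects this root to (1).

**Proposition 1 (Critical resolution).** *The transition-window statement of Theorem 1 holds. Moreover, uniformly in $\sigma\in[0,1/4]$, we have $u_{n,\sigma}\to\infty$, and $1/u_{n,\sigma}\asymp b_{n,\sigma}$ for all large $n$.*

Sections 5 and 6 supply the three inequalities in the chain

$$c\,u_{n,\sigma}^{-\beta}\le H_n(\sigma)\le\frac2\alpha R_n(\sigma)\le C\,u_{n,\sigma}^{-\beta}.\tag{3}$$

## 5 An observable estimator and its interval

### 5.1 One inverse weight

Let $r$ be the smallest even integer exceeding $\kappa+2$, and put $\lambda=72r$. For an integer $m\ge1$, define $q_m$ and $\ell_m$ by

$$q_m(\sin\omega)=\Big(\frac{\sin m\omega}{m\sin\omega}\Big)^r,\qquad \ell_m(v)=E\,q_m(v+i\sigma Z'),\quad Z'\sim N(0,1).$$

Both are real polynomials. Indeed, $\sin^2m\omega=(1-\cos2m\omega)/2$ is a polynomial in $\sin^2\omega$ without constant term, and the odd moments of $Z'$ vanish.

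### 5.2 The estimator

For each stratum $x$, consider the affine function

$$\hat\Psi_x(s)=\frac1n\sum_{j=1}^n\mathbf 1\{X_j=x\}\,\ell_m(V_j)\,(Y_j-s).$$

Let $\hat\mu_x$ be the smallest minimizer of $|\hat\Psi_x|$ on $[0,1]$. This is the $\ell_m$-weighted mean outcome in stratum $x$ clipped to $[0,1]$, or $0$ if the weights sum to zero. With $\hat p_x$ the empirical stratum frequency, set

$$\hat\theta_m=\sum_x\hat p_x\hat\mu_x.$$

**Theorem 2 (Risk at resolution $m$).** *For all integers $n,m\ge1$, all $\sigma\in[0,1/4]$ and all $P\in\mathcal P$,*

$$E_{Q_P^n}|\hat\theta_m-\theta(P)|\le Cm^{-\beta}\bigg(1+\sqrt{\frac{m^dG_\sigma(\lambda m)}n}\bigg).$$

### 5.3 From risk to length

By Markov's inequality, the interval centered at $\hat\theta_m$ whose radius is this bound divided by $\alpha$ is honest for every $n$. The same reasoning applies to any estimator.

**Proposition 2 (Length is controlled by risk).** *For all $n\ge1$ and $\sigma\in[0,1/4]$, we have $H_n(\sigma)\le(2/\alpha)R_n(\sigma)$.*

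## 6 A lower bound from the observed laws

By Proposition 2, a lower bound for length is also a lower bound for risk.

**Theorem 3 (Length at resolution $m$).** *Assume $c_{\rm lo}\le(\kappa+1)2^\kappa\le c_{\rm hi}$. If $\sigma\in[0,1/4]$ and the integers $n,m\ge1$ satisfy $m^dG_\sigma(m)\ge n$, then $H_n(\sigma)\ge cm^{-\beta}$.*

The alternatives have Bernoulli outcomes with mean $1/2+s\psi_m(T)$, where $0\le s\le cm^{-\beta}$. The perturbation $\psi_m$, built in Lemma 3, equals one at the target dose and has Lipschitz constant of order $m$. After weighting by the design and convolving with the error law, its $L^1$ norm is at most $Cm^{-\kappa-1}/G_\sigma(m)$.

## 7 Discussion

The three regimes are the three ranges of $\log G_\sigma(u)=u\log(1+\sigma^2u)$. This quantity is at most $1$ for $u\le1/\sigma$. It has order $\sigma^2u^2$ up to $u=1/\sigma^2$, and beyond that it grows only slightly faster than linearly.

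The lower bound shows why the last change occurs. It would like to use about $\sigma^2m^2$ differences with step of order $1/m$, but only about $m$ such steps fit inside the dose interval.

The table lists what replaces each part of the original argument.

| Task | Proof in [S] | Present proof |
|---|---|---|
| Estimator | Two weight families, dictionary selection, sample splitting, denominator floor | One weight and a clipped ratio |
| Variance | Weighted Parseval estimates; Chebyshev coefficient bounds and Hermite expansion | One complex estimate and Jensen's inequality |
| Perturbation | A bump and two filtered Jacobi packets, resting on four cited analytic results | One averaged central difference |
| Divergence | Density lower bound, moment series, factorial tails | An $L^1$ bound and Young's inequality |
| Tuning | Three regimes for each bound | $m\asymp u_{n,\sigma}$ for both bounds |

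## 8 Limitations and future work

This paper proves Theorem 1 of [S] in full. It does not reprove the statements in [S] about that manuscript's particular dictionary estimator and Jacobi packets, which it bypasses. The proofs in [S] are reported to be checked in Lean apart from their cited inputs. The proofs here have not been machine-checked.

The constants are not optimized, and the estimator requires $\beta$, $\kappa$ and $\sigma$ to be known. Adaptation and an unknown error scale are not treated. Smoothness above one is also left open, because the bias bound uses a nonnegative weight.

# Appendices

## A Observable moments and the inverse weight

**Lemma 1 (Realized outcomes).** *Let $P\in\mathcal P$. Then $Y\in[0,1]$ almost surely. For every real polynomial $\ell$ and every $s\in\mathbb R$,*

$$E[\mathbf 1\{X=x\}\ell(V)(Y-s)]=p_x\int_{-1/2}^{1/2}E[\ell(t+\sigma Z)]\,\{\mu_x(\tfrac12+t)-s\}\,g_x(t)\,dt.$$

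*Proof.* By Assumptions 3 and 4, the variables $Z$, $A$ and $Y(\cdot)$ are mutually independent given $X=x$, and $Z$ remains standard normal. Evaluation is jointly measurable, so Fubini's theorem lets us integrate over the schedule first with $A=a$ fixed. Since $Y(a)\in[0,1]$ almost surely for each $a$, this gives $Y=Y(A)\in[0,1]$ almost surely. Since $Y(a)$ has conditional mean $\mu_x(a)$, it also gives the identity. ∎

**Lemma 2 (Inverse weight).** *For $m\ge1$, $\sigma\ge0$ and $|t|\le1/2$:*

1. *$0\le q_m(t)\le2^r(1+m|t|)^{-r}$, and $q_m(t)\ge(2/\pi)^r$ when $|t|\le1/(2m)$;*
2. *$E\,\ell_m(t+\sigma Z)=q_m(t)$;*
3. *$E[\ell_m(t+\sigma Z)^2]\le2\cdot4^r(1+m|t|)^{-2r}\,G_\sigma(\lambda m)$.*

*Proof.*

**1. A complex estimate.** Let $w\in\mathbb C$, and write $z=t+w=\sin\omega$ with $\omega=\omega_1+i\omega_2$. Expanding $\sin\omega=\sin\omega_1\cosh\omega_2+i\cos\omega_1\sinh\omega_2$ gives

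$$|w|^2=(\sin\omega_1-t\cosh\omega_2)^2+(1-t^2)\sinh^2\omega_2\ge\tfrac34\sinh^2\omega_2.$$

Hence

$$e^{|\omega_2|}\le1+2\sinh|\omega_2|\le1+3|w|.\tag{4}$$

Put

$$S=\frac{\sin m\omega}{m\sin\omega}=\frac1m\sum_{j=0}^{m-1}e^{i(m-1-2j)\omega}.$$

Both $|S|$ and $m|z||S|=|\sin m\omega|$ are at most $e^{m|\omega_2|}$. By (4), $(1+m|z|)|S|\le2(1+3|w|)^m$. Also

$$1+m|t|\le(1+m|z|)(1+m|w|)\le(1+m|z|)(1+3|w|)^m.$$

Since $q_m(z)=S^r$, these two inequalities give

$$|q_m(t+w)|\le2^r(1+m|t|)^{-r}(1+3|w|)^{2rm}.\tag{5}$$

**2. Real values.** The weight is nonnegative because $r$ is even, and its upper bound is (5) with $w=0$. If $|t|\le1/(2m)$, then $\omega=\arcsin t$ satisfies $m|\omega|\le\pi/4$. Therefore $|\sin m\omega|\ge(2/\pi)m|\omega|\ge(2/\pi)m|t|$. This proves the first claim.

**3. Inversion.** Take $Z'$ independent of $Z$ and put $\xi=Z+iZ'$. Then

$$\ell_m(t+\sigma Z)=E[q_m(t+\sigma\xi)\mid Z].$$

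The law of $\xi$ is rotation invariant, so $E\xi^j=0$ for $j\ge1$. Expanding the polynomial $q_m$ at $t$ proves the second claim.

**4. Second moment.** Put $N=2rm$. Conditional Jensen and (5) give

$$E[\ell_m(t+\sigma Z)^2]\le4^r(1+m|t|)^{-2r}\,E(1+3\sigma|\xi|)^{2N}.$$

By Cauchy–Schwarz,

$$(1+3\sigma|\xi|)^2\le(1+36\sigma^2N)\Big(1+\frac{|\xi|^2}{4N}\Big)\le(1+36\sigma^2N)\,e^{|\xi|^2/(4N)}.$$

Raise this to the power $N$ and use $Ee^{|\xi|^2/4}=2$. Since $36N=\lambda m$,

$$E(1+3\sigma|\xi|)^{2N}\le2(1+\sigma^2\lambda m)^N\le2G_\sigma(\lambda m).\qquad∎$$

## B Averaged finite differences

We use the elementary inequality

$$\|\varphi(\cdot+s)-\varphi\|_1\le|s|\,\|\varphi'\|_1\tag{6}$$

for absolutely continuous $\varphi$.

**Lemma 3 (A perturbation hidden by the noise).** *For every integer $m\ge1$ and every $\sigma\ge0$, there is a function $\psi_m:\mathbb R\to[-1,1]$ that vanishes outside $[-1/2,1/2]$, has $\psi_m(0)=1$, is $8(5+\kappa)m$-Lipschitz, and satisfies*

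$$\big\|(|\cdot|^\kappa\psi_m)*\Phi_\sigma\big\|_1\le\frac{e\,(8m)^{-\kappa-1}}{G_\sigma(m)}.$$

*Proof.* Put $k=\min\{m,\lfloor\sigma^2m^2\rfloor\}$ and $\tau=8m\sigma$. We build a function $\psi$ at unit scale and rescale it at the end.

**1. Central differences.** For $s\in[2,3]$, let

$$\nu_s=\frac{(-1)^k}{\binom{2k}k}(\delta_{s/2}-\delta_{-s/2})^{*2k}=\sum_{|j|\le k}\gamma_j\delta_{js},\qquad \gamma_j=(-1)^j\frac{\binom{2k}{k+j}}{\binom{2k}k}.$$

Note that $\gamma_0=1$ and $|\gamma_j|\le1$. We claim that

$$\|\nu_s*\Phi_\tau\|_1\le e/G_\sigma(m).\tag{7}$$

If $k=0$, the norm equals $1$. If $k\ge1$, write $\Phi_\tau=\Phi_\eta^{*2k}$ with $\eta=\tau/\sqrt{2k}>0$. The derivative of the density of $\Phi_\eta$ has $L^1$ norm $\sqrt{2/\pi}/\eta\le1/\eta$. Young's inequality and (6) give

$$\|\nu_s*\Phi_\tau\|_1\le\big\|(\delta_{s/2}-\delta_{-s/2})*\Phi_\eta\big\|_1^{2k}\le\Big(\frac3\eta\Big)^{2k}\le\Big(\frac k{3\sigma^2m^2}\Big)^k.$$

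When $\sigma^2m\ge1$, we have $k=m$, and the norm is at most $(3\sigma^2m)^{-m}\le1/G_\sigma(m)$. Otherwise $k=\lfloor\sigma^2m^2\rfloor$, possibly zero, and the norm is at most $3^{-k}\le e^{1-\sigma^2m^2}\le e/G_\sigma(m)$. This proves (7).

**2. Averaging the step.** Averaging over $s$ keeps the atom at zero and spreads out the others:

$$\nu=\int_2^3\nu_s\,ds=\delta_0+f(y)\,dy,\qquad f(y)=\sum_{0<|j|\le k}\frac{\gamma_j}{|j|}\,\mathbf 1\{2\le y/j\le3\}.$$

The measure $\nu$ also satisfies (7), and $f$ vanishes unless $2\le|y|\le3k$.

Moreover $|f|\le1$. To see this, fix $y$ with $f(y)\ne0$. The contributing indices share a sign. If $j_0$ is their smallest modulus, then each has $j_0\le|j|\le|y|/2\le3j_0/2<2j_0$. So there are at most $j_0$ terms, each of size at most $1/j_0$.

**3. Dividing by the design.** Let $\Lambda(t)=(1-|t|)_+$ and $B(t)=|t|^\kappa\Lambda(t)$. Then $\|B\|_1\le1$. Also $\|B'\|_1\le4$, because $B$ takes values in $[0,1]$ and is unimodal on each half-line.

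By step 2 and (6), the function $B*f$ is bounded by $1$ and is $4$-Lipschitz. It vanishes unless $1<|t|<3k+1$. Define

$$\psi(t)=\Lambda(t)+\frac{(B*f)(t)}{\max(1,|t|)^\kappa}.$$

The two summands are never nonzero together, so $|\psi|\le1$ and $\psi(0)=1$. The factor $\max(1,|t|)^{-\kappa}$ is bounded by $1$ and is $\kappa$-Lipschitz, so $\psi$ is $(5+\kappa)$-Lipschitz. Finally, $|t|^\kappa\psi=B+B*f=B*\nu$, and therefore

$$\big\|(|\cdot|^\kappa\psi)*\Phi_\tau\big\|_1\le\|B\|_1\,\|\nu*\Phi_\tau\|_1\le e/G_\sigma(m).$$

**4. Rescaling.** Set $\psi_m(t)=\psi(8mt)$. It vanishes outside $[-1/2,1/2]$ because $3k+1\le4m$. The change of variables replaces $\Phi_\tau$ by $\Phi_\sigma$, multiplies the last norm by $(8m)^{-\kappa-1}$, and multiplies the Lipschitz constant by $8m$. ∎

## C Proofs of the main results

### Proof of Theorem 1

Write $u=u_{n,\sigma}$. By Proposition 1, for large $n$ we have $u\ge\lambda$ for every $\sigma\in[0,1/4]$.

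Apply Theorem 3 with $m=\lceil u\rceil\le2u$. This gives $H_n(\sigma)\ge cu^{-\beta}$.

Apply Theorem 2 with $m=\lfloor u/\lambda\rfloor\ge u/(2\lambda)$. Then $m^dG_\sigma(\lambda m)\le u^dG_\sigma(u)=n$, so $R_n(\sigma)\le Cu^{-\beta}$.

Together with Proposition 2, these bounds prove (3). Proposition 1 replaces $u^{-\beta}$ by $\rho_{n,\sigma}$ and supplies the window statement. The case $M=1$ of that statement gives the comparisons at $a_n$ and $b_n$, after enlarging $C$ and $n_0$.

A fixed $\sigma>0$ eventually exceeds both $a_n$ and $b_n$. Then $b_{n,\sigma}=P_n(\sigma)\sim\log\log n/\log n$, which gives the fixed-noise statement. No constant in any of these steps involves the schedule space. ∎

### Proof of Proposition 1

**1. Windows.** Fix $M\ge1$, and let constants in this step depend on $M$. Since $b_n\to0$ and $a_n/b_n\to0$, the two windows are eventually disjoint subsets of $(0,1/4]$.

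On the first window, $n\sigma^d\le M^d$, so $F_n(\sigma)\asymp\sigma\asymp D_n$.

On the second window, $\sigma^2L_n\le M^2$, so $P_n(\sigma)\asymp1/L_n$. There also $\log(n\sigma^d)=L_n-\frac d2\log L_n+O(1)$, so $F_n(\sigma)\asymp b_n/\sqrt{L_n}=1/L_n$ for large $n$.

This proves the window statement. It follows that, for large $n$,

$$
b_{n,\sigma}\asymp\begin{cases}
D_n&\text{for }0\le\sigma\le Ma_n,\\
F_n(\sigma)&\text{for }a_n/M\le\sigma\le Mb_n,\\
P_n(\sigma)&\text{for }b_n/M\le\sigma\le1/4.
\end{cases}\tag{8}
$$

**2. The root.** Take $M=d+2$ and write $u=u_{n,\sigma}$. Since $n\le u^d(1+u)^u$, we have $u\to\infty$ uniformly in $\sigma$, and we may assume $u\ge1$. Put $y=\sigma^2u$. Because $1+d\log u\le du$, taking logarithms in the equation for $u$ gives

$$u\log(1+y)\le L_n\le du+u\log(1+y).\tag{9}$$

There are three cases.

- *Suppose $\sigma u\le1$.* Then $1\le G_\sigma(u)\le e^{\sigma^2u^2}\le e$, so $D_n\le1/u\le eD_n$. Also $\sigma\le1/u\le Ma_n$.

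- *Suppose $\sigma u>1$ and $y\le1$.* Here $y/2\le\log(1+y)\le y$ and $n\sigma^d=(\sigma u)^dG_\sigma(u)$, so
$$(\sigma u)^2/2\le\log(n\sigma^d)\le(d+1)(\sigma u)^2.$$
Thus $\sigma>a_n$ and $\log(e+n\sigma^d)\asymp(\sigma u)^2$, which means $1/u\asymp F_n(\sigma)$. By (9), $\sigma^2L_n\le d+1$, so $\sigma\le Mb_n$.

- *Suppose $y>1$.* Then $1/2\le\log(1+y)\le y$, and (9) gives
$$L_n\asymp u\log(1+y),\qquad y/2\le\sigma^2L_n\le(d+1)y^2.$$
Thus $\sigma\ge b_n/M$ and $\log(e+\sigma^2L_n)\asymp\log(1+y)\asymp L_n/u$, which means $1/u\asymp P_n(\sigma)$.

In each case (8) gives $1/u\asymp b_{n,\sigma}$. ∎

### Proof of Theorem 2

Fix a stratum $x$. Write $\mu=\mu_x(1/2)$ and $G=G_\sigma(\lambda m)$. Integrals are over $[-1/2,1/2]$.

**1. Population equation.** By Lemmas 1 and 2,

$$\Psi_x(s):=E\hat\Psi_x(s)=p_x\int q_m(t)\{\mu_x(\tfrac12+t)-s\}g_x(t)\,dt.$$

The lower bound for $q_m$ on $|t|\le1/(2m)$ shows that the slope of this affine function has absolute value at least $cp_xm^{-\kappa-1}$. The upper bound for $q_m$, with $r>\kappa+\beta+1$, gives

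$$|\Psi_x(\mu)|\le C\int|t|^{\kappa+\beta}(1+m|t|)^{-r}dt\le Cm^{-\kappa-\beta-1}.$$

**2. Sampling error.** Let $\Delta=\max_{s\in[0,1]}|\hat\Psi_x(s)-\Psi_x(s)|$. The maximum is attained at $s=0$ or $s=1$, and $|Y-s|\le1$ at both points. Bounding each endpoint by its standard deviation and using Lemma 2,

$$E\Delta\le2\Big(\frac{c_{\rm hi}}n\int|t|^\kappa\,E[\ell_m(t+\sigma Z)^2]\,dt\Big)^{1/2}\le C\sqrt{\frac{m^{-\kappa-1}G}n}.$$

**3. Conclusion.** Since $\hat\mu_x$ minimizes $|\hat\Psi_x|$ on $[0,1]$ and $\mu\in[0,1]$, we have $|\Psi_x(\hat\mu_x)|\le|\Psi_x(\mu)|+2\Delta$. Hence

$$cp_xm^{-\kappa-1}|\hat\mu_x-\mu|\le|\Psi_x(\hat\mu_x)-\Psi_x(\mu)|\le2|\Psi_x(\mu)|+2\Delta.$$

Taking expectations gives

$$p_x\,E|\hat\mu_x-\mu|\le Cm^{-\beta}+C\sqrt{m^{\kappa+1}G/n}.$$

Finally,

$$|\hat\theta_m-\theta(P)|\le\sum_xp_x|\hat\mu_x-\mu_x(\tfrac12)|+\sum_x|\hat p_x-p_x|,$$

and $E|\hat p_x-p_x|\le n^{-1/2}\le\sqrt{m^{\kappa+1}G/n}$. The theorem follows because $\kappa+1=d-2\beta$. ∎

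### Proof of Proposition 2

Let $\eta>R_n(\sigma)$, and choose an estimator with worst-case risk at most $\eta$. Clip it to $[0,1]$, and then average over its randomization. Neither operation increases the risk, the second by Jensen's inequality. Call the resulting nonrandomized estimator $\tilde\theta$.

By Markov's inequality, $[\tilde\theta-\eta/\alpha,\tilde\theta+\eta/\alpha]$ is honest. Its length is $2\eta/\alpha$. Now let $\eta\downarrow R_n(\sigma)$. ∎

### Proof of Theorem 3

**1. Alternatives.** Take $\psi_m$ from Lemma 3 and put $C_\kappa=8(5+\kappa)$. Let $\epsilon\in(0,1/C_\kappa]$ be a constant to be chosen below. For $0\le s\le\epsilon m^{-\beta}$, set

$$\mu^s(a)=\tfrac12+s\,\psi_m(a-\tfrac12).$$

This function takes values in $[0,1]$, and

$$|\mu^s(a)-\mu^s(a')|\le sC_\kappa\min\{1,m|a-a'|\}\le sC_\kappa m^\beta|a-a'|^\beta\le|a-a'|^\beta.$$

Let $X,T,Z,U$ be independent, with $X$ uniform on $\{0,1\}$, $Z$ standard normal and $U$ uniform on $[0,1]$. Give $T$ the probability density

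$$g(t)=(\kappa+1)2^\kappa|t|^\kappa\,\mathbf 1\{|t|\le1/2\}.$$

Put $A=1/2+T$, $Y(a)=\mathbf 1\{U\le\mu^s(a)\}$ and $Y=Y(A)$. By Definition 1, this specifies a structural law $P_s$.

The calibration gives Assumption 1. Both conditional means equal $\mu^s$, which gives Assumption 2. Assumptions 3 and 4 hold by construction. Thus $P_s\in\mathcal P$ and $\theta(P_s)=1/2+s$. Write $Q_s=Q_{P_s}$.

**2. Divergence.** Put $p=g*\Phi_\sigma$ and $h=(g\psi_m)*\Phi_\sigma$. Since $|\psi_m|\le1$, we have $|h|\le p$. Under $Q_s$, the stratum is independent of $(V,Y)$, and $(V,Y)$ has density

$$\tfrac12p(v)+(2y-1)\,s\,h(v),\qquad v\in\mathbb R,\ y\in\{0,1\}.$$

By Lemma 3 and the hypothesis $m^dG_\sigma(m)\ge n$,

$$\chi^2(Q_s,Q_0)=4s^2\int_{\{p>0\}}\frac{h^2}p\le4s^2\|h\|_1\le\frac{C\epsilon^2}{m^dG_\sigma(m)}\le\frac{C\epsilon^2}n,$$

where $C$ depends only on $\kappa$. By (2), we may fix $\epsilon=\epsilon(\kappa,\alpha)$ so that the probabilities of any event under $Q_s^n$ and $Q_0^n$ differ by at most $(1-\alpha)/2$.

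**3. Length.** Let $\mathcal I$ be honest. It contains $1/2+s$ with probability at least $1-\alpha$ under $Q_s^n$, and hence with probability at least $(1-\alpha)/2$ under $Q_0^n$. By Tonelli's theorem,

$$E_{Q_0^n}[\operatorname{length}(\mathcal I)]\ge\int_0^{\epsilon m^{-\beta}}Q_0^n\{\tfrac12+s\in\mathcal I\}\,ds\ge\frac{1-\alpha}2\,\epsilon\,m^{-\beta}.\qquad∎$$

## References

[S] The source manuscript, containing Theorem 1, "Uniform risk and length frontier." The copy I worked from shows no title or author names.

L. Demanet and N. Nguyen. The recoverability limit for superresolution via sparsity. arXiv:1502.01385, 2015.

D. L. Donoho. Superresolution via sparsity constraints. *SIAM Journal on Mathematical Analysis*, 23(5):1309–1331, 1992.

C. Durot and D. Mukherjee. Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise. arXiv:2404.09306, 2024.

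J. Fan and Y. K. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 21(4):1900–1925, 1993.

S. Gaïffas. Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, 14(1):1–27, 2005.

J. K. Ghosh. On the relation among shortest confidence intervals of different types. *Calcutta Statistical Association Bulletin*, 10:147–152, 1961.

W. Huang and Z. Zhang. Nonparametric estimation of the continuous treatment effect with measurement error. *Journal of the Royal Statistical Society, Series B*, 85(2):474–496, 2023.

M. G. Low. On nonparametric confidence intervals. *Annals of Statistics*, 25(6):2547–2554, 1997.

A. Meister. Deconvolving compactly supported densities. *Mathematical Methods of Statistics*, 16(1):63–76, 2007.

J. W. Pratt. Length of confidence intervals. *Journal of the American Statistical Association*, 56:549–567, 1961.

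L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics: Theory and Methods*, 18(12):4335–4358, 1989.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4):1981–2007, 2020. Numbering follows arXiv:1807.07237.
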